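\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notn}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\title[The Poisson-to-GOE Crossover of the Watts-Strogatz Graph]
{The Poisson-to-GOE Crossover of the Watts-Strogatz Random Graph of Slowly Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

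\begin{document}

\begin{abstract}
We study the adjacency eigenvalues of the Watts-Strogatz graph with $n$ vertices, degree $k$ and rewiring probability $p$ on the scale of their spacing. We assume $k\to\infty$ and $k=n^{o(1)}$, and we average over the energy. If the expected number $nkp/2$ of rewired edges tends to a finite limit $\mu$, the local statistics converge to an explicit point process. This process is a doubled Poisson process at $\mu=0$, differs from the GOE process for every finite $\mu$, and converges to the GOE process as $\mu\to\infty$. Thus the crossover from Poisson to GOE statistics takes place in the window of the small-world transition, as Bandyopadhyay and Jalan observed numerically. In particular, GOE statistics hold whenever $nkp\to\infty$ sufficiently slowly. We also prove a conjecture of Meunier and O'Rourke: the global eigenvalue distribution has a limit when $k\to\infty$, $k=o(n)$ and $kp$ tends to a constant. This limit has Cauchy tails.
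\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Watts and Strogatz \cite{WS} observed that moving a few edges of a ring lattice shortens its distances while leaving almost all of its triangles in place. We use their construction in the form given in \cite{Nak}.

\smallskip
\noindent\textbf{Required:}
\begin{enumerate}
\item An integer $n$, an even integer $k<n$, and $p\in[0,1]$.
\item The ring lattice on $\Z/n\Z$, with edges $\{x,x+d\}$ for $1\le d\le k/2$.
\end{enumerate}
\textbf{Algorithm:}
\begin{itemize}
\item Visit the lattice edges $\{x,x+d\}$ in order of $x$ and then of $d$. Select each one independently with probability $p$.
\item Replace a selected edge by a \emph{shortcut} $\{x,y\}$. Here $y$ is uniform among the vertices at ring distance more than $k/2$ from $x$ that are not yet joined to $x$. If there is no such vertex, keep the edge.
\end{itemize}

\begin{defn}
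The resulting graph is $SW(n,k,p)$. Its adjacency matrix is $A_n$, and that of the ring lattice is $A_n^0$. Both $k$ and $p$ may depend on $n$.
\end{defn}

Typical distances fall below the lattice order $n/k$ when the expected number $nkp/2$ of shortcuts diverges \cite{NMW,BR}. The small-world transition therefore has the window $nkp\asymp1$.

The eigenvalue histogram of $A_n$ was studied numerically in \cite{FDBV}. Nakkirt \cite{Nak}, whose paper is our starting point, examined how its shape depends on $(n,k,p)$ and found the first three limiting moments for fixed $k$ and $p$. Alimohammadi, I\c{s}{\i}k and Saberi \cite{AIS} found the local weak limit in that regime. Meunier and O'Rourke \cite{MO} proved the semicircle law for $kp\to\infty$ and $k=o(n)$. They conjectured that a limit also exists when $k\to\infty$ and $kp$ tends to a constant.

These results concern the global distribution. Bandyopadhyay and Jalan \cite{BJ} found in simulations that the spectrum changes long before the histogram does: the spacings pass from Poisson statistics to those of the Gaussian Orthogonal Ensemble (GOE), and they do so at the small-world transition. We know of no earlier theorem on the bulk spacings of this graph.

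We prove this crossover for $k\to\infty$ and $k=n^{o(1)}$, with an average over the energy (Theorem \ref{main}). The limit is taken first in $n$, with $nkp/2\to\mu$, and then in $\mu$. The range of $k$ includes the polylogarithmic degrees allowed by the condition $n\gg k\gg\log n$ of \cite{WS}. We also prove the conjecture of \cite{MO}, for all $k\to\infty$ with $k=o(n)$ (Theorem \ref{global}).

GOE statistics are known for Erd\H{o}s-R\'enyi and random regular graphs in wide ranges of the degree; see \cite{EKYY,BHKY} and the recent preprint \cite{OAI}. In those graphs all edges are random. Here the graph is deterministic apart from a number of edges that may diverge arbitrarily slowly. The closer analogue is an integrable billiard, whose levels are expected to be Poisson \cite{BT}, perturbed by point scatterers \cite{Seba,BGS}. Valk\'o and Vir\'ag \cite{VV} obtained GOE statistics through an iterated limit for Schr\"odinger operators on long boxes.

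Several ideas in the proof come from elsewhere. We treat local limits as random Herglotz functions, as in \cite{AW}. We estimate resolvents along characteristics, as in \cite{SW}. The rank-one Markov chain of Section \ref{s:coupling}, and the fact that it preserves the GOE process, are due to Najnudel and Vir\'ag \cite{NV}. Our uniqueness proof for this chain drives two copies with the same noise, in the spirit of \cite{FS,BEYY}. A different characterization of the GOE process, by loop equations, is given in \cite{BH}.

\section{The Eigenvalue Distribution}

It is convenient to work with $A_n+I$. Its eigenvalues are $\lambda_1,\dots,\lambda_n$, and its \emph{eigenvalue distribution} is $\frac1n\sum_i\delta_{\lambda_i}$. The eigenvalues of $A_n^0+I$ are $D(\theta_j)$, where
\[
D(\theta)=\frac{\sin\kappa\theta}{\sin(\theta/2)},\qquad \kappa=\frac{k+1}2,\qquad \theta_j=\frac{2\pi j}n\in(-\pi,\pi].
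\]
We write $X\lesssim Y$ for $X=O(Y)$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We begin by removing the dependence between rewirings.

\begin{prop}\label{iid}
For each selected edge $\{x,x+d\}$, choose $y$ independently and uniformly in $\Z/n\Z$. Let $W$ be the sum over the selected edges of
\[
\ee_x(\ee_y-\ee_{x+d})^T+(\ee_y-\ee_{x+d})\ee_x^T .
\]
There is a coupling with $\E\operatorname{rank}(A_n-A_n^0-W)\lesssim k^2p$.
\end{prop}

\begin{proof}
Use $y$ in the algorithm if it is allowed, and resample otherwise. The number of forbidden vertices is at most $k+1$ plus the number of shortcuts at $x$. Each $x$ starts at most $k/2$ rewirings. So if $S$ edges are selected, these numbers sum to at most $(k+1)S+(k/2)2S$. The expected number of resamplings is therefore at most $(2k+1)\E S/n\lesssim k^2p$, and each contributes rank at most two.
\end{proof}

The algorithm enters our proofs only through this proposition. Its proof also covers the version in \cite{MO}, which forbids fewer vertices.

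\begin{prop}\label{ringlaw}
Let $\varphi\in(0,2\pi)$ and $\theta\in(0,\pi)$ be independent and uniform, and put $s=\sin(\theta/2)$. For $\im w>0$,
\begin{equation}\label{mdef}
m(w):=\E\frac1{s^{-1}\sin\varphi-w}=\frac1\pi\int_0^\pi\frac{is\,d\theta}{\sqrt{1-w^2s^2}}=\frac{i}{\pi w}\log\frac{1+w}{1-w}.
\end{equation}
For real $E\ne\pm1$ the boundary value is $m(E)=h(E)+i\pi\rho(E)$, where
\[
\rho(E)=\frac1{\pi^2E}\log\left|\frac{1+E}{1-E}\right|,\qquad
h(E)=\begin{cases}0,&|E|<1,\\-1/E,&|E|>1.\end{cases}
\]
\end{prop}

\begin{proof}
Integrate over $\varphi$ using $\E(\sin\varphi-\zeta)^{-1}=i(1-\zeta^2)^{-1/2}$. Then substitute $t=\cos(\theta/2)$.
\end{proof}

\begin{defn}
An energy $E\in\R$ is \emph{admissible} if $E\notin\{\pm1,\pm\sqrt2\}$. The \emph{local eigenvalue process} at $E$ is
\[
X_n(E)=\sum_{i=1}^n\delta_{n\rho(E)(\lambda_i-E)} .
\]
Point processes may have multiple points, and they carry the vague topology. We write $\Sine_1$ for the bulk limit of the GOE, scaled to have intensity one.
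\end{defn}

\section{The Method of Stieltjes Transforms}

Moments of fixed order do not see a bounded number of shortcuts, so we use Stieltjes transforms. A \emph{Herglotz function} is an analytic function on the upper half-plane with nonnegative imaginary part. We use three standard facts.
\begin{enumerate}
\item[(H1)] The Herglotz functions that obey a given bound at one point form a compact set for locally uniform convergence. Such convergence implies vague convergence of the representing measures.
\item[(H2)] If $F$ is Herglotz, then on the disc $|w'-w|\le\frac34\im w$ we have $\im F\lesssim\im F(w)$ and $|F^{(l)}|\lesssim\im F(w)/(\im w)^l$ for $l\ge1$.
\item[(H3)] A symmetric perturbation of rank $r$ changes $\Tr(H-z)^{-1}$ by at most $\pi r/\im z$.
\end{enumerate}

The following matrix model describes the crossover.

\begin{defn}\label{model}
Let $(\xi_j)$ be a Poisson process of intensity $1/2$ on $\R$. Let $\Lambda_R$ act on $\bigoplus_{|\xi_j|\le R}\R^2$ as multiplication by $\xi_j$ on the $j$th summand. Identify $\R^2$ with $\mathbb C$, and let $V$ be the real matrix with the two columns
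\[
v_\pm(j)=e^{i\varphi_{j1}}\pm\frac{e^{i\varphi_{j3}}-e^{i\varphi_{j2}}}{\sqrt2},
\]
where all phases are independent and uniform. Let $V_1,V_2,\dots$ be copies of $V$ with independent phases. For admissible $E$ put
\[
b_\pm=\frac{h(E)\pm2^{-1/2}}{\rho(E)},\qquad B=\operatorname{diag}(b_+,b_-),\qquad
H_{M,R}=\Lambda_R+\sum_{a=1}^MV_aB^{-1}V_a^T .
\]
\end{defn}

Given $\Lambda_R$, we have $\E v_\pm v_\pm^T=I$ and $\E v_+v_-^T=0$, and the blocks of $V$ are independent, centered and bounded. Burkholder's inequality, applied twice, gives the usual estimate
\begin{equation}\label{quad}
\|V^TXV-(\Tr X)I\|_q\lesssim_q\|X\|_{\mathrm{HS}}
\end{equation}
for every deterministic complex matrix $X$. We can now state the results.

\begin{thm}\label{global}
Suppose $k\to\infty$, $k/n\to0$ and $kp\to C\in[0,\infty)$. The eigenvalue distribution of $A_n+I$ converges weakly in probability to a law $\nu_C$ that depends only on $C$. The law $\nu_0$ has density $\rho$. For every $C$,
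\[
\nu_C((t,\infty))\sim\nu_C((-\infty,-t))\sim\frac2{\pi^2t}\qquad(t\to\infty).
\]
As $C\to\infty$, the image of $\nu_C$ under $x\mapsto x/\sqrt{2C}$ converges to the semicircle law.
\end{thm}

After an affine change of variable, this proves \cite[Conjecture 5]{MO}. The next theorem is the main result.

\begin{thm}\label{main}
For each $M\ge0$ and admissible $E$, the eigenvalues of $H_{M,R}$ converge in law as $R\to\infty$ to a stationary point process. Let $\Pi^\mu(E)$ be this process with an independent $M\sim\mathrm{Poisson}(\mu)$.
\begin{enumerate}[(a)]
\item Suppose $k\to\infty$, $k=n^{o(1)}$ and $nkp/2\to\mu\in[0,\infty)$. Let $E$ be independent of the graph and have a fixed probability density. Then $(E,X_n(E))$ converges in law to $(E,\Pi^\mu(E))$.
\item The process $\Pi^0(E)$ is a Poisson process of intensity $1/2$ with every point doubled. For every finite $\mu$, the number of points of $\Pi^\mu(E)$ in $[0,\ell]$ has variance asymptotic to $2\ell$. In particular $\Pi^\mu(E)$ is not $\Sine_1$.
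\item For every admissible $E$, the process $\Pi^\mu(E)$ converges in law to $\Sine_1$ as $\mu\to\infty$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Fix a sequence $k$ and a law of $E$ as in Theorem \ref{main}(a). There is a sequence $\omega_n\to\infty$ such that, for all $p=p_n$ with $nkp\le\omega_n$,
\[
X_n(E)\to\Sine_1\text{ in law}\quad\Longleftrightarrow\quad nkp\to\infty .
\]
When this holds, the conditional law of $X_n(E)$ given the graph also converges to $\Sine_1$, in probability.
\end{cor}

\begin{rem}
The sequence $\omega_n$ is not explicit. We make no claim about local statistics for larger $p$, for fixed $k$, or at a fixed energy of the finite graph.
\end{rem}

Section \ref{s:global} proves Theorem \ref{global}. Sections \ref{s:ring} and \ref{s:cross} prove parts (a) and (b) of Theorem \ref{main}. Part (c) has three steps. Section \ref{s:res} shows that after many rewirings the eigenvalues are evenly spread and the eigenvectors are delocalized. One more rewiring then acts like two Gaussian rank-one perturbations. Section \ref{s:coupling} shows that $\Sine_1$ is the only evenly spread process that such perturbations preserve. Section \ref{s:limit} concludes, because adding one to a Poisson variable of large mean hardly changes its law.

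\section{The Global Law}\label{s:global}

\begin{proof}[Proof of Theorem \ref{global}]
Since $k^2p=o(n)$, Proposition \ref{iid} lets us replace $A_n$ by $A_n^0+W$. We have
\[
D(\theta)=\cos(k\theta/2)+\cot(\theta/2)\sin(k\theta/2).
\]
Fix $\epsilon>0$ and an odd real trigonometric polynomial $T$ with $|T(\theta)-\cot(\theta/2)|\le\epsilon$ for $\epsilon\le|\theta|\le\pi$. Let $P$ be the symmetric circulant matrix with symbol $\cos(k\theta/2)+T(\theta)\sin(k\theta/2)$. For large $n$, the matrix $A_n^0+I-P$ is the sum of one of rank at most $\epsilon n$ and one of norm at most $\epsilon$. Replacing $A_n^0+I$ by $P$ therefore moves the eigenvalue distribution by at most $\epsilon$ in the L\'evy metric.

Each row of $P$ has a bounded number of nonzero entries, at offsets generated by $1$ and $k/2$. As $k\to\infty$ and $k/n\to0$, these two steps satisfy no short relation. Locally they generate a copy of $\Z^2$.

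Regard $P+W$ as a weighted graph, and explore a ball of fixed radius about a uniform vertex. The numbers of rewirings in which an explored vertex plays the role of $x$, of $x+d$, or of $y$ are asymptotically independent $\mathrm{Poisson}(C/2)$ variables. Each new rewiring leads to two further vertices. With probability tending to one, these are not within a bounded number of steps $\pm1,\pm k/2$ of each other or of the part already explored. Hence the ball converges in law to a ball in a tree-like gluing of copies of $\Z^2$, whose law depends only on $C$ and $T$. The balls about two independent roots are asymptotically independent.

Delete from $W$ the rows and columns of the vertices involved in more than $K$ rewirings. The expected rank of this change, divided by $n$, tends to zero as $n\to\infty$ and then $K\to\infty$. The resulting matrix has bounded norm. The normalized traces of its powers are averages of bounded functions of balls, so they converge in probability. Thus its eigenvalue distribution converges to a deterministic law. The L\'evy metric is complete, so letting $K\to\infty$ and $\epsilon\to0$ gives $\nu_C$.

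For $C=0$ we may take $p=0$. The pairs $(\theta_j,k\theta_j/2)$ equidistribute on the torus, so Proposition \ref{ringlaw} identifies $\nu_0$. Its tails follow from $\rho(E)\sim2/(\pi^2E^2)$. For general $C$ we have $\E\Tr W^2=O_C(n)$. Weyl's inequalities then give
\[
\nu_0(((1+\epsilon)t,\infty))-O_C((\epsilon t)^{-2})\le\nu_C((t,\infty))\le\nu_0(((1-\epsilon)t,\infty))+O_C((\epsilon t)^{-2}),
\]
and the same on the negative side. This proves the tail asymptotics.

Finally, let $C_l\to\infty$. By the first part we can choose $n_l,k_l,p_l$ with $k_lp_l=C_l$, $p_l\to0$ and $k_l/n_l\to0$, such that the L\'evy distance from the eigenvalue distribution to $\nu_{C_l}$ tends to zero in probability. By \cite[Theorem 2]{MO}, the eigenvalue distribution of $A_n/\sqrt{kp(2-p)}$ tends to the semicircle law when $kp\to\infty$ and $k/n\to0$. The last assertion follows.
\end{proof}

\section{The Ring Lattice}\label{s:ring}

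In this section and the next, $k\to\infty$ and $k=n^{o(1)}$. By approximation in total variation we may take $E$ uniform on a compact interval $\mathcal I$ of admissible energies. Write $\rho=\rho(E)$ and $\xi^n_j=n\rho(D(\theta_j)-E)$. If $f\ge0$ is even and nonincreasing on $[0,\infty)$, and $J$ is a deterministic set of indices, integration in $E$ gives
\begin{equation}\label{first}
\E\sum_{j\in J}f(\xi^n_j)\lesssim\frac{|J|}n\int f .
\end{equation}
The graph of $D$ has about $k/2$ monotone branches over $(0,\pi)$. Near $E$ each contributes almost an arithmetic progression of eigenvalues. We show that the offsets of these progressions are almost independent.

\begin{notn}
Fix a small $\delta>0$. Constants may depend on $\delta$, except in $O(\sqrt\delta)$. Let $\chi(\theta)=\chi_1(|\theta|)\chi_2(\sin\kappa\theta)$, where $\chi_1,\chi_2$ are smooth with values in $[0,1]$. The function $\chi_1$ is supported in $[\delta,\pi-\delta]$ and equals $1$ on $[2\delta,\pi-2\delta]$. The function $\chi_2$ is even, is supported in $[-1+\delta,1-\delta]$, and equals $1$ on $[-1+2\delta,1-2\delta]$. For large $n$, the fraction of $j$ with $\chi(\theta_j)\ne1$ is $O(\sqrt\delta)$.

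For small $\epsilon_0$, the implicit function theorem gives an analytic solution $F(x,\alpha,\epsilon)$ of $F=\arcsin(x\sin\frac{\alpha+\epsilon F}2)$ near the compact set
\begin{equation}\label{domain}
\delta/2\le\alpha\le\pi-\delta/2,\qquad|x|\sin(\alpha/2)\le1-\delta/2,\qquad|\epsilon|\le\epsilon_0 .
\end{equation}
For integers $c$ with $\alpha_c=\pi c/\kappa\in[\delta/2,\pi-\delta/2]$, define the \emph{branch}
\[
\Theta_c(x)=\alpha_c+\epsilon_cF(x,\alpha_c,\epsilon_c),\qquad\epsilon_c=(-1)^c/\kappa .
\]
\end{notn}

For large $k$, every positive solution of $D(\theta)=x$ in the support of $\chi$ equals $\Theta_c(x)$ for exactly one $c$. The function $\chi(\Theta_c(x))$ extends by zero to a smooth function on $\R$, with derivatives bounded uniformly in $k$ and $c$. With $s=\sin(\alpha_c/2)$,
\begin{equation}\label{speed}
\kappa|\Theta_c'(x)|=s(1-x^2s^2)^{-1/2}+O(1/k).
\end{equation}

\begin{lem}\label{indep}
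Fix $r$, and let $c_1,\dots,c_r$ be distinct branches. Let $\Phi(x,u_1,\dots,u_r)$ be smooth and $2\pi$-periodic in each $u_i$, with each derivative bounded by $k^{O(1)}$. Suppose $\Phi$ vanishes unless all $\Theta_{c_i}(x)$ are defined. Then for every $A$,
\[
\E\,\Phi(E,n\Theta_{c_1}(E),\dots,n\Theta_{c_r}(E))=\E\,\Phi(E,U_1,\dots,U_r)+O(k^{-A}),
\]
uniformly in the branches, where the $U_i$ are independent uniform phases.
\end{lem}

\begin{proof}
Fix signs $\sigma_1,\dots,\sigma_r$ and put $F_i=F(x,\alpha_i,\sigma_i\epsilon)$. Let $\mathcal K$ be the compact set of $(x,\alpha_1,\dots,\alpha_r,\epsilon)$ on which \eqref{domain} holds for each $\alpha_i$. Since $F(-x,\alpha,\epsilon)=-F(x,\alpha,-\epsilon)$, the odd $x$-derivatives of $F$ at $x=0$ are even in $\epsilon$. Therefore
\[
\mathcal V(\alpha,\epsilon)=\det\big[\partial_x^{2l-1}F_i\big|_{x=0}\big]_{l,i\le r}
\]
does not depend on the signs. It is analytic and antisymmetric in $\alpha$, so it is $\prod_{i<j}(\alpha_i-\alpha_j)$ times an analytic factor. At $\epsilon=0$ the $l$th row is a nonzero constant times $(\sin^{2l-1}(\alpha_i/2))_i$. By Vandermonde's formula the analytic factor has no zero there. Thus, for distinct branches, $\epsilon=1/\kappa$ and large $k$, we have $|\mathcal V|\gtrsim k^{-r^2}$.

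Consider the set where the matrix $[\partial_x^lF_i]_{1\le l\le N,\,i\le r}$ has rank less than $r$. These sets decrease with $N$, and a decreasing sequence of analytic sets is stationary on compact sets. Fix $N$ at which it is stationary on $\mathcal K$. At any point of $\mathcal K$ in this set, a nontrivial combination of the $F_i$ has all $x$-derivatives zero. It is then constant in $x$, and so $\mathcal V=0$. By \L ojasiewicz's inequality \cite[Theorem 6.4]{BM}, the sum of the squared $r\times r$ minors is at least a constant times a fixed power of $|\mathcal V|$ on $\mathcal K$.

It follows that for $\mathbf m\in\Z^r\setminus\{0\}$ the function $f=\sum_im_i\Theta_{c_i}$ satisfies
\[
\max_{1\le l\le N}|f^{(l)}(x)|\ge|\mathbf m|k^{-O(1)},\qquad\max_{1\le l\le N+1}|f^{(l)}(x)|\lesssim|\mathbf m|
\]
throughout its domain. Split the domain into $k^{O(1)}$ intervals, on each of which a single derivative obeys such a lower bound. Apply van der Corput's lemma \cite[Chapter VIII]{Stein} on each, or integrate by parts if that derivative is the first. This gives
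\[
\Big|\int_{\mathcal I}a(x)e^{inf(x)}dx\Big|\le k^{O(1)}n^{-1/N}\|a\|_{C^1}
\]
for $a$ supported in the domain. Expand $\Phi$ in a Fourier series in $u$ and sum over $\mathbf m\ne0$. The total is $k^{O(1)}n^{-1/N}$, which is $O(k^{-A})$ because $k=n^{o(1)}$.
\end{proof}

Put $a_c=\rho/\Theta_c'(E)$, so that $|a_c|\asymp k$. Suppose $\theta_j$ lies on the branch $c$, $\chi(\theta_j)\neq0$ and $|\xi_j^n|\le2k^3$. Taylor's formula gives $\xi^n_j=a_c(2\pi j-n\Theta_c(E))+O(k^7/n)$. Let $f(\xi,\theta)$ be smooth, supported in $|\xi|\le2k^3$, with derivatives bounded by $k^{O(1)}$. Then
\begin{equation}\label{linear}
\begin{gathered}
\sum_{0<\theta_j<\pi}\chi(\theta_j)f(\xi^n_j,\theta_j)=\sum_cY_c(E,n\Theta_c(E))+O(k^{O(1)}/n),\\
Y_c(E,u)=\chi(\Theta_c(E))\sum_{l\in\Z}f\big(a_c(2\pi l-u),\Theta_c(E)\big).
\end{gathered}
\end{equation}
By Lemma \ref{indep}, every fixed moment of this sum, even when weighted by a smooth function of $E$, can be computed up to $o(1)$ with independent uniform phases in place of the $n\Theta_c(E)$.

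\begin{lem}\label{poisson}
Jointly with $E$, the points $(\xi^n_j,\theta_j)$ with $0<\theta_j<\pi$ converge in law to a process on $\R\times[0,\pi]$ which, given $E$, is Poisson with intensity $\Psi_E(\theta)\,d\xi\,d\theta$. Here
\[
\Psi_E(\theta)=\frac{s\,\mathbf 1_{|E|s<1}}{2\pi^2\rho\sqrt{1-E^2s^2}},\qquad s=\sin(\theta/2),\qquad\int_0^\pi\Psi_E=\frac12 .
\]
\end{lem}

\begin{proof}
The value of the integral follows from \eqref{mdef}. Take a fixed smooth $f$ of compact support in \eqref{linear}. For large $k$ at most one term of $Y_c$ is nonzero, so
\[
\frac1{2\pi}\int_0^{2\pi}Y_c^r\,du=\frac{\chi(\Theta_c(E))^r}{2\pi|a_c|}\int f(\xi,\Theta_c(E))^r\,d\xi=O(1/k).
\]
The $r$th cumulant of $Y_c$ differs from this by $O(k^{-2})$. The $\alpha_c$ have spacing $\pi/\kappa$. By \eqref{speed}, the $r$th cumulant of the sum with independent phases, given $E$, tends to
\[
\iint\big(\chi_1(\theta)\chi_2(E\sin(\theta/2))f(\xi,\theta)\big)^r\,\Psi_E(\theta)\,d\xi\,d\theta .
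\]
These are the cumulants of the corresponding Poisson sum. That sum has exponential moments bounded uniformly in $E$, so the method of moments applies. Finally let $\delta\to0$. By \eqref{first}, inserting $\chi$ changed the sum by $O(\sqrt\delta)$ in $L^1$.
\end{proof}

The entries of the lattice resolvent $(A_n^0+I-w)^{-1}$ at offset $d$ are
\[
g_n(d,w)=\frac1n\sum_j\frac{\cos(\theta_jd)}{D(\theta_j)-w}.
\]
The next lemma controls the contribution of the eigenvalues far from $E$.

\begin{lem}\label{far}
Put $w_L=E+iL/(n\rho)$. As $n\to\infty$ and then $L\to\infty$, we have $g_n(0,w_L)-m(E)\to0$ in probability. In the same limit $g_n(d,w_L)\to0$ in probability, if $d$ is independent of $E$ and uniform on $\{1,\dots,k/2\}$ or on $\Z/n\Z$.
\end{lem}

\begin{proof}
For $d$ uniform on $\Z/n\Z$, Parseval's identity and \eqref{first} give
\[
\E|g_n(d,w_L)|^2\lesssim\E\sum_j|\xi_j^n-iL|^{-2}\lesssim1/L .
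\]
We treat the other two cases together. Recall the weak type bound: for a finite signed measure $\sigma$, the set of $E$ with $\sup_{\eta>0}|\int(x-E-i\eta)^{-1}d\sigma(x)|>t$ has Lebesgue measure $O(\|\sigma\|/t)$. Since we may let $\delta\to0$ at the end, this allows us to insert $\chi(\theta_j)$ in $g_n$. Call the result $g_n^\chi$.

First take $L=k^2$. The summand, as a function of $\theta$, has total variation $O(k/\im w_L)$, because $D$ has $O(k)$ monotone pieces. So the sum differs from the corresponding integral by $O(1/k)$. That integral is the Stieltjes transform of
\[
\rho_{n,d}(x)=\frac1\pi\sum_c\chi(\Theta_c(x))\cos(d\,\Theta_c(x))\,|\Theta_c'(x)| .
\]
For $0\le d\le k/2$ these functions are uniformly Lipschitz, with a common compact support. For $d=0$ they converge, by \eqref{speed}, to a function within $O(\sqrt\delta)$ of $\rho$ in $L^1$. For random $d$ they converge weakly to zero in probability, since Bessel's inequality in $\theta$ gives $\sum_d|\int f\rho_{n,d}|^2\le\|f\|_\infty^2$. In both cases compactness improves this to convergence in the H\"older norm of order $1/2$. So the Stieltjes transforms converge uniformly up to the real axis. With the weak type bound, this proves the claim at height $L=k^2$.

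It remains to compare this height with a fixed $L$. The difference $g_n^\chi(d,w_L)-g_n^\chi(d,w_{k^2})$ is $2\rho$ times the left side of \eqref{linear}, with test function $f_0(\xi)\cos(\theta d)$, where
\[
f_0(\xi)=\frac1{\xi-iL}-\frac1{\xi-ik^2},\qquad\int f_0=0,\qquad|f_0(\xi)|\lesssim\min\Big(\frac1{|\xi-iL|},\frac{k^2}{\xi^2}\Big).
\]
Cut $f_0$ off smoothly at $|\xi|\asymp k^3$. By \eqref{first} this costs $O(1/k)$ in $L^1$, and afterwards $\int f_0=O(1/k)$. Condition on $d$. For a uniform phase, $Y_c$ has mean $O(k^{-2})$. Its term with the smallest $|\xi|$ has second moment $O(1/(kL))$, and the other terms add up to $O(k^{-1}\log k)$. By Lemma \ref{indep}, the sum over the $O(k)$ branches has second moment $O(1/L)+o(1)$.
\end{proof}

\section{The Crossover Formula}\label{s:cross}

\begin{proof}[Proof of Theorem \ref{main}, except for part (c)]
Here $k^2p\to0$, so $A_n=A_n^0+W$ with probability tending to one. The number of selected edges converges in law to $\mathrm{Poisson}(\mu)$. Condition on its value $M$. Up to $o(1)$ in total variation, the variables $x_a,d_a,y_a$ for $a\le M$ are then independent and uniform.

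Let $\Gamma_n(z)$ be the $3M\times3M$ matrix with entries
\[
\rho^{-1}g_n\Big(x-x',E+\frac z{n\rho}\Big)=\sum_j\frac{\cos(\theta_jx-\theta_jx')}{\xi_j^n-z},
\]
where $x,x'$ run through the sites $x_a,x_a+d_a,y_a$. In the setting of Definition \ref{model}, let $Z$ have $3M$ independent columns, each of the form $(\sqrt2e^{i\varphi_j})_j$. Put
\[
\Gamma(z)=\frac{h(E)}\rho I+\lim_{R\to\infty}Z^T(\Lambda_R-z)^{-1}Z .
\]
The mean of the last matrix tends to $i\pi I$. Its centered part converges in $L^2$, locally uniformly in $z$, and has variance $O(1/\im z)$. So the limit exists, and $\Gamma(iL)\to\rho^{-1}m(E)I$ in probability as $L\to\infty$.

We claim that $\Gamma_n\to\Gamma$ in law, jointly with $E$. By Lemma \ref{poisson}, the frequencies $\theta_j\in(0,\pi)$ with $|\xi_j^n|\le R$ have an absolutely continuous limit law, given their number. So any fixed nontrivial integer combination $\beta$ of them stays away from $2\pi\Z$ in probability. The averages of $e^{i\beta x_a}$, $e^{i\beta d_a}$ and $e^{i\beta y_a}$ then tend to zero. Hence the phases $\theta_jx$ at all $3M$ sites become independent and uniform. The terms of $\Gamma_n(z)-\Gamma_n(iL)$ decay like $|\xi_j^n|^{-2}$, so \eqref{first} controls those with $|\xi^n_j|>R$. Therefore
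\[
\Gamma_n(\cdot)-\Gamma_n(iL)\to\Gamma(\cdot)-\Gamma(iL)
\]
in law for each $L$. Letting $L\to\infty$ and using Lemma \ref{far} proves the claim. The same argument applies to the common diagonal entry $s_n^0(z)$, also when $M=0$.

Let $J$ be block diagonal, with $M$ blocks equal to
\[
\ee_1(\ee_3-\ee_2)^T+(\ee_3-\ee_2)\ee_1^T=\sqrt2\,(u_+u_+^T-u_-u_-^T),\qquad u_\pm=\frac{\ee_1}{\sqrt2}\pm\frac{\ee_3-\ee_2}2 .
\]
The determinant formula for finite rank perturbations shows that the Stieltjes transform of $X_n(E)$ is
\begin{equation}\label{formula}
s_n^0(z)-\partial_z\log\det(I+\rho J\Gamma_n(z)).
\end{equation}
The vectors $u_\pm$ are orthonormal, and the three columns of $Z$ in one block map them to $v_\pm$. With $\mathbf V=(V_1,\dots,V_M)$, it follows that $\det(I+\rho J\Gamma(z))$ is a nonzero constant times
\[
\lim_{R\to\infty}\det\big(B^{\oplus M}+\mathbf V^T(\Lambda_R-z)^{-1}\mathbf V\big).
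\]
This has no zero in the upper half-plane, because the limiting matrix has positive definite imaginary part. Apply the same determinant formula to $H_{M,R}$. We find that $\lim_R\Tr(H_{M,R}-z)^{-1}$ exists in probability, and that \eqref{formula} converges in law to this limit plus the real constant $h(E)/\rho$. By (H1), the limiting point process exists and (a) holds. It is stationary, because translating the $\xi_j$ changes the truncated sums only by boundary terms that vanish as $R\to\infty$.

The description of $\Pi^0$ is immediate. By interlacing, the perturbation changes the number of points in an interval by at most $2M$. The unperturbed number in $[0,\ell]$ has variance $2\ell$, while the variance for $\Sine_1$ is $O(\log\ell)$ \cite{CL}. This proves (b).
\end{proof}

\section{The Computation of Resolvents}\label{s:res}

From now on $E$ is a fixed admissible energy, and constants may depend on it.

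\begin{notn}
Put $G_t(w)=(H_{t,R}-w)^{-1}$, $s_t=\Tr G_t$ and $Q_t=V_{t+1}^TG_tV_{t+1}$. A scalar added to a matrix stands for that multiple of $I$. Put
\[
\tau=\Tr(B+i\pi)^{-1},\qquad\gamma=-\im\tau>0 .
\]
Given $M$ and $z=x+i\eta$, define for $0\le t\le M$
\[
z_t=z-(M-t)\tau,\qquad y_t=\im z_t=\eta+(M-t)\gamma,\qquad\epsilon_t=y_t^{-4/5}+y_0^{-1/3}.
\]
Let $\mathcal D_t$ and $\mathcal D_t^+$ be the closed discs about $z_t$ of radii $y_t/2$ and $3y_t/4$. Define the events
\begin{align*}
\mathcal A_t&=\{|s_t-i\pi|\le\epsilon_t\text{ on }\mathcal D_t\},\\
\mathcal B_t&=\{\|Q_t-s_t\|\le y_t^{-0.45}\text{ and }\|Q_t'-s_t'\|\le y_t^{-1.45}\text{ on }\mathcal D_t\},
\end{align*}
and $\mathcal G_t=\bigcap_{u\le t}\mathcal A_u\cap\bigcap_{u<t}\mathcal B_u$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\Lambda_R,V_1,\dots,V_t$.
\end{notn}

The resolvent identity gives
\begin{equation}\label{step}
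\begin{aligned}
G_{t+1}&=G_t-G_tV_{t+1}(B+Q_t)^{-1}V_{t+1}^TG_t,\\
s_{t+1}&=s_t-\Tr[(B+Q_t)^{-1}Q_t'].
\end{aligned}
\end{equation}
If $Q_t\approx i\pi$ and $Q_t'\approx s_t'$, then $s_{t+1}(w)\approx s_t(w-\tau)$. This is the reason for the choice of $z_t$.

\begin{lem}\label{local}
There is $\eta_0$ with the following property. If $\eta\ge\eta_0$, $M\ge M_0(z)$ and $R\ge M^2$, then $\PP(\mathcal G_M^c)\lesssim_A\eta^{-A}$ for every $A$. On $\mathcal G_M$ we have $|s_M(z)-i\pi|\le2\eta^{-4/5}$.
\end{lem}

\begin{proof}
Take $M_0(z)$ so large that $M\ge|z|$ and $y_0\ge\eta^3$. The last assertion is then immediate. We first list three estimates. In each, we bound all moments pointwise on $\mathcal D_t^+$, pass to the supremum on $\mathcal D_t$ by Cauchy's formula, and apply Markov's inequality.

First, $s_0$ is a Poisson sum. On $\mathcal D_0^+$ it has mean $i\pi+O(M/R)$ and fluctuations $O_q(y_0^{-1/2})$ in $L^q$. So $|s_0-i\pi|\le\frac12y_0^{-1/3}$ on $\mathcal D_0$, except with probability $O(y_0^{-A})$.

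Second, on $\mathcal A_t$ we have $\im s_t\lesssim1$ on $\mathcal D_t^+$ by (H2). Hence $\|G_t\|_{\mathrm{HS}}^2\lesssim y_t^{-1}$ and $\|G_t^2\|_{\mathrm{HS}}^2\lesssim y_t^{-3}$ there. By \eqref{quad}, $\PP(\mathcal A_t\setminus\mathcal B_t)\lesssim y_t^{-A}$.

Third, for $w\in\mathcal D_t^+$ and $u\le t$ put $w_u=w-(t-u)\tau$. Then $w_u-z_u=w-z_t$, so $w_u\in\mathcal D_u^+$. The sum
\[
N_t(w)=\sum_{u<t}\mathbf 1_{\mathcal A_u}\Tr\big[(B+i\pi)^{-1}(Q_u'-s_u')(w_u)\big]
\]
consists of martingale differences. By \eqref{quad} and Burkholder's inequality, $\|N_t(w)\|_q^2\lesssim\sum_{u<t}y_u^{-3}\lesssim y_t^{-2}$. So $|N_t|\le y_t^{-0.9}$ on $\mathcal D_t$, except with probability $O(y_t^{-A})$.

These exceptional probabilities sum over $t$ to $O(\eta^{1-A})$. Outside the exceptional events we prove $\mathcal G_t$ by induction on $t$. Assume $\mathcal A_u$ and $\mathcal B_u$ for $u<t$, and let $w\in\mathcal D_t$. The point $w_u$ lies in $\mathcal D_u$, at distance at least $\gamma(t-u)/2$ from its boundary. Cauchy's estimate gives $|s_u'(w_u)|\lesssim\epsilon_u/(t-u)$. Hence, at $w_u$,
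\[
\|Q_u-i\pi\|\le\epsilon_u+y_u^{-0.45}\lesssim y_u^{-1/3},\qquad\|Q_u'\|\lesssim\frac{\epsilon_u}{t-u}+y_u^{-1.45}.
\]
By (H2) and (H3),
\[
s_{u+1}(w_{u+1})-s_{u+1}(w_u)=\tau s_u'(w_u)+O(y_u^{-2}).
\]
Combine this with \eqref{step} and $\epsilon_u\le\epsilon_t$. We obtain
\begin{align*}
s_{u+1}(w_{u+1})-s_u(w_u)={}&-\Tr\big[(B+i\pi)^{-1}(Q_u'-s_u')(w_u)\big]\\
&+O\Big(\frac{\epsilon_ty_u^{-1/3}}{t-u}+\epsilon_ty_u^{-1.45}+y_u^{-1.9}\Big).
\end{align*}
Sum over $u<t$, using $y_u=y_t+\gamma(t-u)$. Then
\[
|s_t(w)-i\pi|\le\tfrac12y_0^{-1/3}+O\big(y_t^{-0.9}+\epsilon_ty_t^{-1/3}\log y_t\big).
\]
This is at most $\epsilon_t$ if $\eta_0$ is large. So $\mathcal A_t$ holds, and with it $\mathcal B_t$.
\end{proof}

\begin{lem}\label{deloc}
Under the assumptions of Lemma \ref{local},
\[
\E\Big[\mathbf 1_{\mathcal G_M}\sum_l|G_M(z)_{ll}|^2\Big]\lesssim\frac1M .
\]
Consequently, for each $L$, the largest absolute value of a coordinate of any unit eigenvector of $H_{M,R}$ with eigenvalue in $[-L,L]$ tends to zero in probability as $M\to\infty$, uniformly in $R\ge M^2$.
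\end{lem}

\begin{proof}
Condition on $\mathcal F_t$, assume $\mathcal G_t$, and fix $l$. The function $F=(G_t)_{ll}$ is Herglotz. Put $f_t=F(z_t)$ and $\zeta=V_{t+1}^TG_t(z_{t+1})\ee_l$. By (H2), we have $\|G_t(z_{t+1})\ee_l\|^2\lesssim|f_t|/y_t$. So, conditionally,
\[
\E\zeta\zeta^T=F'(z_{t+1})I,\qquad\E|\zeta|^4\lesssim|f_t|^2/y_t^2 .
\]
Also $F(z_{t+1})=f_t+\tau F'(z_{t+1})+O(|f_t|y_t^{-2})$, and $z_{t+1}\in\mathcal D_t$. On $\mathcal G_{t+1}$, formula \eqref{step} therefore gives
\[
f_{t+1}=f_t+\big[\tau F'(z_{t+1})-\zeta^T(B+i\pi)^{-1}\zeta\big]+O\big(y_t^{-1/3}|\zeta|^2+y_t^{-2}|f_t|\big).
\]
The bracket is centered and has $L^2$ norm $O(|f_t|/y_t)$. Hence
\[
\E\big[\mathbf 1_{\mathcal G_{t+1}}|f_{t+1}|^2\mid\mathcal F_t\big]\le\big(1+O(y_t^{-4/3})\big)\mathbf 1_{\mathcal G_t}|f_t|^2 .
\]
The product of these factors is bounded. At $t=0$ the expected sum over $l$ is at most $\int|\xi-z_0|^{-2}d\xi=\pi/y_0$. This proves the first claim.

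A unit eigenvector $\psi$ with eigenvalue in $[-\eta,\eta]$ satisfies $|\psi_l|^2\le2\eta\im G_M(i\eta)_{ll}$. Let $M\to\infty$ and then $\eta\to\infty$ to obtain the second claim.
\end{proof}

\section{The Coupling}\label{s:coupling}

\begin{defn}
A stationary point process $\Pi=\sum_i\delta_{\lambda_i}$ is \emph{regular} if
\[
\|\Pi([0,\ell])-\ell\|_q\lesssim_q\ell^{1/5}\qquad\text{for all }q<\infty\text{ and }\ell\ge1 .
\]
\end{defn}

For a regular process, the discrepancy on $[0,\ell]$ and on $[-\ell,0]$ is almost surely $O(\ell^{1/4})$. Sums over the points are taken as symmetric limits, and they do not depend on the center of truncation. The sum $s_\Pi(z)=\sum_i(\lambda_i-z)^{-1}$ converges. It is the only Herglotz function with measure $\Pi$ that tends to $i\pi$ as $z\to i\infty$.

\begin{defn}
Let $\Pi$ be regular and $b\in\R$. Take independent standard Gaussians $g_i$, and put
\begin{equation}\label{secular}
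f(z)=b+\sum_i\frac{g_i^2}{\lambda_i-z}.
\end{equation}
This function has exactly one zero between any two consecutive atoms of $\Pi$. The process $K_b\Pi$ is obtained by removing one copy of each atom and adding these zeros.
\end{defn}

By interlacing, $K_b\Pi$ is regular. Its transform is $s_\Pi-f'/f$, since $|f'/f|\le1/\im z$.

Najnudel and Vir\'ag \cite[Section 6]{NV} proved that this transition, with independent Gamma weights of shape $\beta/2$ and any fixed level, preserves $\Sine_\beta$. For $\beta=1$ this says that $K_b\Sine_1$ has the law of $\Sine_1$ for every $b$.

The process $\Sine_1$ is also regular. Indeed, every other point of the union of two independent copies forms the determinantal sine process \cite{FR}. The number of points of that process in $[0,\ell]$ is a sum of independent Bernoulli variables, with variance $O(\log(2\ell))$ \cite{CL}. Jensen's inequality transfers the resulting moment bounds to one copy.

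\begin{thm}\label{unique}
Let $b_+,b_-\in\R$. If $\Pi$ is regular and $K_{b_-}K_{b_+}\Pi$ has the law of $\Pi$, then $\Pi$ has the law of $\Sine_1$.
\end{thm}

\begin{proof}
\textbf{1. Palm sequences.} Each $K_b$ lowers every multiplicity by one and adds simple points. It therefore strictly lowers the intensity of surplus copies, unless that intensity is zero. So $\Pi$ is simple.

Under the Palm law of a simple regular process, label the points increasingly with $\lambda_0=0$. The gaps form a stationary sequence. The event $|\lambda_j-j|>t$ forces a discrepancy of $t-O(1)$ on an interval of length at most $|j|+t+1$. By the Cauchy-Schwarz and Markov inequalities, its Palm probability is $O_q((|j|+t)^{q/5}t^{-q})$ for $t\ge3$. Hence
\begin{equation}\label{palm}
\|\lambda_j-\lambda_i-(j-i)\|_q\lesssim_q|j-i|^{1/5}.
\end{equation}
Let $\lambda_i^*$ be the zero of \eqref{secular} in $(\lambda_i,\lambda_{i+1})$. The bijection $\lambda_i\mapsto\lambda_i^*$ commutes with translations. By mass transport, the gaps of $\lambda^*$ have the Palm law of $K_b\Pi$.

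Start from independent Palm sequences $\lambda$ of $\Pi$ and $\lambda'$ of $\Sine_1$. Apply the steps with $b_+$ and $b_-$ alternately. Use fresh Gaussians at each step, but the same ones for both sequences. The gaps remain jointly stationary. Each marginal law is always one of finitely many, so all estimates below are uniform in time.

\smallskip
\textbf{2. One step averages the differences.} Put $\Delta_i=\lambda_i-\lambda_i'$ and $\lambda(t)=\lambda'+t\Delta$ for $0\le t\le1$. This sequence is increasing and satisfies \eqref{palm}. Let $f$ and $\lambda^*(t)$ be formed from $\lambda(t)$. Implicit differentiation gives
\[
\frac{d\lambda_i^*}{dt}=\sum_jP_{ij}(t)\Delta_j,\qquad P_{ij}(t)=\frac{g_j^2}{(\lambda_j-\lambda_i^*)^2f'(\lambda_i^*)} .
\]
The rows of $P(t)$ sum to one. The function $-1/f$ is Herglotz, and it has no linear term because $\eta\im f(i\eta)\to\infty$. Hence
\[
\frac{f'(z)}{f(z)^2}=\sum_i\frac1{f'(\lambda_i^*)(\lambda_i^*-z)^2}.
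\]
At $z=\lambda_j$ the left side equals $g_j^{-2}$, so the columns also sum to one. Thus the differences after the step are $\Delta^*=P\Delta$, where $P=\int_0^1P(t)\,dt$ is doubly stochastic.

We need two estimates on $P$. For any $K\ge1$,
\[
f'(\lambda_0^*)\ge(\lambda_K-\lambda_{-K})^{-2}\sum_{|j|\le K}g_j^2 .
\]
Taking $K$ large shows that $1/f'(\lambda_0^*)$ has bounded moments of any given order. By \eqref{palm}, $|\lambda_j-\lambda_0^*|\ge|j|/2$ except with probability $O_A(|j|^{-A})$. Since $P_{ij}(t)\le1$, we get
\begin{equation}\label{tail}
\|P_{ij}\|_q\lesssim_q(1+|i-j|)^{-2}.
\end{equation}

The second estimate is that $1/(P_{00}P_{01})$ is tight, uniformly in time. Translate $\lambda(t)$ so that $\lambda_0=0$. Each of its gaps is at least the smaller of the corresponding gaps of $\lambda$ and $\lambda'$, so its inverse is tight. By \eqref{palm}, $\sup_{j\ne0}|\lambda_j-j|/|j|^{1/4}$ is tight. Let $\tilde f$ be $f$ without the terms $j=0,1$. Comparison with the convergent symmetric sum $\sum_{j\ne0}g_j^2/j$ shows that the suprema of $|\tilde f|$ and $\tilde f'$ on $[\lambda_0,\lambda_1]$ are tight. The equation
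\[
\frac{g_0^2}{\lambda_0^*-\lambda_0}=\frac{g_1^2}{\lambda_1-\lambda_0^*}+\tilde f(\lambda_0^*)
\]
then shows that the inverse distances from $\lambda_0^*$ to both endpoints are tight. So $1/P_{00}(t)$ and $1/P_{01}(t)$ are tight, uniformly in $t$. Finally, Markov's inequality gives $\PP(P_{0j}<\epsilon/2)\le2\sup_t\PP(P_{0j}(t)<\epsilon)$.

\smallskip
\textbf{3. An energy inequality.} The sequence $\Delta$ need not be stationary, so we subtract a local average. Fix an integer $r\ge2$ and put
\[
\bar\Delta_i=\frac1r\sum_{l=i}^{i+r-1}\Delta_l,\qquad u_i=\Delta_i-\bar\Delta_i .
\]
Then $u$ and $P$ are jointly stationary, and $\|u_0\|_2\lesssim r^{1/5}$. Define $u^*$ from $\Delta^*$ in the same way. With $S=\{0,\dots,r-1\}$, double stochasticity gives
\[
u_0^*-(Pu)_0=\sum_jP_{0j}(\bar\Delta_j-\bar\Delta_0)-\frac1r\sum_{i,j}P_{ij}(\mathbf 1_{i\in S}-\mathbf 1_{j\in S})(\Delta_j-\Delta_0).
\]
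By \eqref{palm}, $\|\bar\Delta_j-\bar\Delta_0\|_4\lesssim\min(|j|r^{-4/5},|j|^{1/5})$. By \eqref{tail} and H\"older's inequality, both terms on the right have $L^2$ norm $O(r^{-4/5}\log r)$.

Stationarity and the column sums give $\E\sum_jP_{0j}u_j^2=\E u_0^2$. The row sums give
\[
\sum_jP_{0j}u_j^2-(Pu)_0^2=\sum_{j<l}P_{0j}P_{0l}(u_j-u_l)^2\ge P_{00}P_{01}(u_1-u_0)^2 .
\]
Also $u_1-u_0$ differs from $\Delta_1-\Delta_0$ by $O(r^{-4/5})$ in $L^2$. Together these estimates yield
\begin{equation}\label{energy}
\E(u_0^*)^2\le\E u_0^2-\E\big[P_{00}P_{01}(\Delta_1-\Delta_0)^2\big]+O(r^{-1/2}).
\end{equation}

\smallskip
\textbf{4. Conclusion.} Average \eqref{energy} over $T$ steps. Let $T\to\infty$ and then $r\to\infty$. The quantities $\E[P_{00}P_{01}(\Delta_1-\Delta_0)^2]$ do not depend on $r$, so their time averages tend to zero. In particular they tend to zero along a sequence of even times. By the tightness in Step 2, $\Delta_1-\Delta_0\to0$ in probability along this sequence. By stationarity, so does every $\Delta_{i+1}-\Delta_i$.

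These are the differences between corresponding gaps. At even times the two gap sequences have their initial laws, so these laws coincide. A stationary simple process of intensity one is determined by its Palm law.
\end{proof}

\section{The Limiting Point Process}\label{s:limit}

\begin{lem}\label{cont}
Let $H$ run through a sequence of random real symmetric matrices with resolvents $G$. Suppose $\Tr G\to s_\Pi$ in law, where $\Pi$ is regular. Given $H$, let $V$ be a standard Gaussian matrix with one or two columns. Then $(\Tr G,V^TGV)$ converges in law to $(s_\Pi,Q)$, where
\[
Q(z)=\sum_i\frac{\mathbf g_i\mathbf g_i^T}{\lambda_i-z}
\]
and the $\mathbf g_i$ are independent standard Gaussian vectors. The same holds for $V$ as in Definition \ref{model}, with fresh phases, if the eigenvectors of $H$ satisfy the conclusion of Lemma \ref{deloc}.
\end{lem}

\begin{proof}
Split $G=G_{\rm in}+G_{\rm out}$ according to whether the eigenvalue lies in $[-L,L]$. The number of inner eigenvalues is tight. For their orthonormal eigenvectors $\psi_i$, the vectors $V^T\psi_i$ have joint covariance equal to the identity, given $H$. They are Gaussian in the first case. In the second they are asymptotically Gaussian by Lindeberg's theorem. This identifies the limit of $V^TG_{\rm in}V$.

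By \eqref{quad} or its Gaussian analogue, $V^TG_{\rm out}V-\Tr G_{\rm out}$ has conditional second moment $O(\im\Tr G_{\rm out}/\im z)$. Moreover $\Tr G_{\rm out}$ converges in law to $\sum_{|\lambda_i|>L}(\lambda_i-z)^{-1}$, which tends to zero as $L\to\infty$. The tail of $Q$ is bounded in the same way. This proves convergence at any finite set of points $z$, and (H1) makes it locally uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $M\sim\mathrm{Poisson}(\mu)$ and $\mu\to\infty$. Choose $R=R(\mu)\ge\mu^3$ so large that the eigenvalue process of $H_{M,R}$ is at distance $o(1)$ from $\Pi^\mu(E)$, in a metric for convergence in law. By Lemma \ref{local} and (H1), the functions $s_M$ are tight. Let $s$ be a subsequential limit and $\Pi$ its measure. Then $\Pi$ is also the limit of $\Pi^\mu(E)$ along the subsequence, so it is a stationary point process. We verify the two assumptions of Theorem \ref{unique}.

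\smallskip
\textbf{1. Regularity.} By Lemma \ref{local}, for all $x\in\R$ and $\eta\ge\eta_0$,
\[
\PP\big(|s(x+i\eta)-i\pi|>2\eta^{-4/5}\big)\lesssim_A\eta^{-A}.
\]
For $\eta\ge1$, let $\eta^*$ be the first of $\eta,2\eta,4\eta,\dots$ that is at least $\eta_0$ and at which this event fails. The Schwarz-Pick lemma gives $|s(x+i\eta)|\lesssim\eta^*/\eta$. Summing over the values of $\eta^*$, we find
\begin{equation}\label{moment}
\|s(x+i\eta)-i\pi\|_q\lesssim_q\eta^{-4/5}\qquad(\eta\ge1).
\end{equation}
Integrate $s-i\pi$ around the rectangle $[0,\ell]\times[1,\ell]$. By \eqref{moment},
\[
\Big\|\frac1\pi\int_0^\ell\im s(x+i)\,dx-\ell\Big\|_q\lesssim_q\ell^{1/5}.
\]
The integral here is $\int\phi\,d\Pi$, where $\phi$ is $\mathbf 1_{[0,\ell]}$ smoothed by the Poisson kernel at height one. The suprema of $|\phi-\mathbf 1_{[0,\ell]}|$ over the intervals $[l,l+1]$, $l\in\Z$, sum to $O(\log(2\ell))$. Also $\Pi([l,l+1])\le2\im s(l+i)$ has bounded moments. So $\Pi$ is regular, and \eqref{moment} shows that $s=s_\Pi$.

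\smallskip
\textbf{2. Invariance.} The total variation distance between $M$ and $M+1$ tends to zero. So $s_{M+1}$ also converges in law to $s_\Pi$. On the other hand,
\[
s_{M+1}=s_M-\partial_z\log\det(B+Q_M).
\]
The limit $Q$ in Lemma \ref{cont} has positive definite imaginary part, so $\det(B+Q)$ does not vanish. By Lemmas \ref{deloc} and \ref{cont}, the limit law of $s_{M+1}$ is unchanged if we replace $V_{M+1}$ by a Gaussian matrix with columns $g_+,g_-$.

The last perturbation then consists of two independent steps. We first add $b_+^{-1}g_+g_+^T$, and then $b_-^{-1}g_-g_-^T$. Applying Lemma \ref{cont} to each step in turn shows that the limiting process is $K_{b_-}K_{b_+}\Pi$. So this process has the law of $\Pi$.

\smallskip
By Theorem \ref{unique}, every subsequential limit is $\Sine_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The law of $\Pi^\mu(E)$ is continuous in $\mu$. By Theorem \ref{main}(a), for each fixed $K$ the distance between the laws of $X_n(E)$ and $\Pi^{nkp/2}(E)$ tends to zero uniformly over $nkp\le K$. The same is therefore true with $K=\omega_n$, for some $\omega_n\to\infty$. Part (c) now gives convergence to $\Sine_1$ if $nkp\to\infty$. Otherwise $nkp/2$ has a finite subsequential limit $\mu$, and part (b) excludes this convergence.

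For the last assertion, let $\mathcal L_n$ be the conditional law of $X_n(E)$ given the graph. Its mean converges to the law of $\Sine_1$, so the sequence $\mathcal L_n$ is tight. Fix $t\in\R$. Replacing $E$ by $E+t/(n\rho(E))$ changes the law of $E$ by $o(1)$ in total variation. It also translates $X_n(E)$ by $-t$, up to a dilation by $1+o(1)$. So every limit point of $\mathcal L_n$ is a random stationary law whose mean is the law of $\Sine_1$. Since $\Sine_1$ is ergodic (see, for example, \cite{AS}), its law is extremal among stationary laws. Hence the limit point equals this law almost surely.
\end{proof}

\end{document}
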